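# Faithful Smoothing for the $q$-th-Powered $\ell_p$-Norm Weber Location Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weiszfeld algorithm for the $q$-th-powered $\ell_p$-norm Weber location problem is undefined on a singular set, which is finite for $p=2$ and a continuum for $p<2$. The classical remedy is to smooth the loss, and its known guarantees concern the objective value. We ask whether a smooth loss can keep the optimal *location* within a prescribed distance $\Delta$ for every data set. For $1<q\le p\le2$ and dimension $d\ge2$, we prove that the least curvature of such a loss is, up to absolute constants,
$$\Big(d\,\frac{p-1}{q-1}\Big)^{2/p-1}\Delta^{q-2}.$$
Two floors in the Weiszfeld weights attain this order. For $q=1$, such a loss exists when $p=1$ or $p=2$, but for no $p$ in between, even if nonconvex losses are allowed. More generally, a strictly convex or differentiable norm can be smoothed in this sense if and only if its gradient is Lipschitz on the unit sphere.

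## 1 Introduction

Given points $x_1,\dots,x_m\in\mathbb R^d$ and weights $\xi_i>0$, the $q$-th-powered $\ell_p$-norm Weber location problem asks for
$$x_*\in\arg\min_y\ C_f(y):=\sum_{i=1}^m\xi_if(y-x_i),\qquad f(z):=\tfrac1q\|z\|_p^q. \tag{1}$$
We take $d\ge2$ and $1\le q\le p\le 2$, and we allow arbitrary configurations of the points. The index $t$ runs over coordinates, $r$ is the exponent conjugate to $p$, and $C_\varphi$ denotes the cost with another loss $\varphi$ in place of $f$.

### 1.1 The Smoothing Problem

The gradient of the loss is
$$\nabla f(z)_t=\|z\|_p^{q-p}\,|z_t|^{p-2}\,z_t. \tag{2}$$
The coefficient of $z_t$ is the Weiszfeld weight. For $p<2$ it blows up whenever $y$ shares a coordinate with a data point. Lai et al. (2024b) treat this union of hyperplanes directly, by a de-singularity subgradient. One may wonder whether a better choice of loss would simply make it disappear.

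**Definition 1 (Faithful Smoothing).** Let $N$ be a norm and $f=N^q/q$. A loss $\varphi$ is *$\Delta$-faithful* if, for all weighted data, every minimizer of $C_\varphi$ lies within $N$-distance $\Delta$ of a minimizer of $C_f$. It is an *$(L,\Delta)$-smoothing* if in addition

1. $\varphi$ is convex and $\nabla\varphi$ is $L$-Lipschitz in the Euclidean norm;
2. $\varphi(z)/f(z)\to1$ as $N(z)\to\infty$.

We call $L$ the curvature. A normalization such as condition 2 is needed because multiplying $\varphi$ by a constant changes $L$ without changing the minimizers. Our question is: **for which $L$ and $\Delta$ does the loss in (1) have an $(L,\Delta)$-smoothing?**

### 1.2 Smoothing a Continuum of Singular Points

Three features make the question nontrivial.

1. The cost can be almost flat along a segment, so a small error in value may cause a large error in location.
2. For $p=2$ the loss needs repair only near the origin. For $p<2$ it needs repair along hyperplanes, where distant data points also feel the change.
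3. For $q<p$, a change in one coordinate alters the weights of all the others.

The answer is governed by the ratio
$$\kappa:=\frac{p-1}{q-1}\quad(q>1).$$
For $q=1$, we set $\kappa:=\infty$ if $1<p<2$, and $\kappa:=1$ if $p\in\{1,2\}$. **The paper makes four contributions.**

1. We determine the least curvature, $(d\kappa)^{2/p-1}\Delta^{q-2}$, up to absolute constants on the whole triangle $1\le q\le p\le2$ (Theorem 9). A closed-form Weiszfeld iteration minimizes the corresponding cost.
2. We prove that faithful smoothing is impossible for $q=1$ and $1<p<2$, already on four points. Even the Hölder exponent $p-1$ of the gradient cannot be improved (Theorem 10).
3. We characterize the strictly convex or differentiable norms that can be smoothed faithfully (Theorem 11).
4. We show that the worst-case sensitivity of $x_*$ to coordinatewise errors in the data has exact order $(d\kappa)^{1/p}$ when $q>1$ (Theorem 7).

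## 2 Related Works

Earlier work either keeps the singular set or smooths the loss.

### 2.1 Weiszfeld Algorithms and De-singularity

Brimberg and Love (1993) prove convergence of the $\ell_p$ Weiszfeld algorithm for $q=1$, provided that no iterate is singular. Lai et al. (2024a) introduce the de-singularity subgradient for $p=2$. Lai et al. (2024b) extend it to $p<2$ and emphasize the difference between a finite singular set and a continuum. That distinction prompted the present question. Our proofs do not use their convergence results.

### 2.2 Smoothing the Loss

The hyperbolic approximation (Eyster, White, and Wierwille 1973; Morris 1981) replaces an absolute value $|x|$ by $\sqrt{x^2+\varepsilon^2}$. The general theory of smoothing trades curvature against the error $\sup|\varphi-f|$ (Nesterov 2005; Beck and Teboulle 2012). Samakhoana and Grimmer (2025) describe all optimal smoothings of sublinear functions under that criterion, and under it every norm can be smoothed. A value bound yields a location bound only through a growth condition, whose constant depends on the data. For $q=1$, the minimizer is not even continuous in the data (see Durocher and Kirkpatrick 2009).

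The idea of flooring weights goes back to the loss of Huber (1964). For the Euclidean median, Beck and Sabach (2015) give an exact smoothing with data-dependent radii, and Pillutla, Kakade, and Harchaoui (2022) use a fixed floor. Diening et al. (2020) truncate weights for the $p$-Laplacian. Our construction applies this familiar device twice. The new parts are the uniform control of the location, the correct ratio between the two floors, and lower bounds for all possible losses.

## 3 Faithful Smoothing of the $q$-th-Powered $\ell_p$ Norm

The argument has four steps:

1. Construct a convex loss with floored Weiszfeld weights.
2. Bound the displacement of its minimizers.
3. Show that no other loss does substantially better.
4. Examine the case $q=1$ for nonconvex losses and for general norms.

### 3.1 The Floored Loss

For $\sigma,\tau>0$, define $n\ge0$ and $R$ by
$$n(x)^p:=\begin{cases}|x|^p,&|x|\ge\sigma,\\ \frac p2\sigma^{p-2}x^2+(1-\frac p2)\sigma^p,&|x|<\sigma,\end{cases}\qquad R(z):=\Big(\sum_tn(z_t)^p\Big)^{1/p}.$$
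The floored loss is
$$\varphi_{\sigma,\tau}(z):=\begin{cases}\frac1qR(z)^q,&R(z)\ge\tau,\\ \frac1p\tau^{q-p}R(z)^p+(\frac1q-\frac1p)\tau^q,&R(z)<\tau.\end{cases}$$

**Lemma 2.** The loss $\varphi=\varphi_{\sigma,\tau}$ satisfies conditions 1 and 2 of Definition 1 with $L=\tau^{q-p}\sigma^{p-2}$. Its gradient is $\nabla\varphi(z)_t=\omega_t(z)z_t$, where
$$\omega_t(z):=\max\{\tau,R(z)\}^{q-p}\max\{\sigma,|z_t|\}^{p-2}. \tag{3}$$
Moreover, for all $z$ and $w$,
$$\varphi(z+w)\le\varphi(z)+\langle\nabla\varphi(z),w\rangle+\tfrac12\sum_t\omega_t(z)w_t^2. \tag{4}$$

See Supplementary B.1 for the proof.

### 3.2 Displacement of the Minimizer

Convexity gives $\langle\nabla f(z+w)-\nabla f(z),w\rangle\ge0$. Smoothing produces a different increment $w$ for each data point, and we need one test direction that works for all of them. The next lemma says how far that direction may be from $w$.

**Lemma 3.** Let $1<q\le p\le2$, in any dimension. Suppose that $w_th_t\ge h_t^2$ for all $t$, and that
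$$\|h\|_p^p>(\kappa-1)\|w-h\|_p^p.$$
Then $\langle\nabla f(z+w)-\nabla f(z),h\rangle>0$ for every $z$.

The two endpoint cases with $q=1$ use a simpler fact, whose one-dimensional form is folklore.

**Lemma 4.** Let $f=N$ be any norm. Suppose that $\nabla\varphi(z)=c(z)G(z)$, where $G(z)\in\partial N(z)$, $0\le c(z)\le1$, and $c(z)=1$ whenever $N(z)\ge\tau$. Then $\varphi$ is $2\tau$-faithful.

These lemmas are proved in Supplementary B.2 and B.3.

**Theorem 5 (Displacement Bound).** Let $\kappa<\infty$ and $\sigma=\tau(d\kappa)^{-1/p}$. Then $\varphi_{\sigma,\tau}$ is an $(L,5\tau)$-smoothing with $L=(d\kappa)^{2/p-1}\tau^{q-2}$.

The bound does not depend on the number, weights or spread of the points.

**Corollary 6.** With these floors, the iteration
$$y_{(k+1),t}=\frac{\sum_i\xi_i\,\omega_t(y_{(k)}-x_i)\,x_{i,t}}{\sum_i\xi_i\,\omega_t(y_{(k)}-x_i)} \tag{5}$$
is defined and bounded from every starting point. Each of its cluster points lies within $5\tau$ of a solution of (1).

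Supplementary B.4 proves both statements. Lemma 3 also controls the effect of rounding or jittering the data.

**Theorem 7 (Sensitivity to the Data).** Let $q>1$. If every coordinate of every data point changes by at most $\sigma$, then $x_*$ moves by at most $3(d\kappa)^{1/p}\sigma$ in the $\ell_p$ norm. For some three-point instance, it moves by at least $\frac1{72}(d\kappa)^{1/p}\sigma$.

See Supplementary B.5 for the proof.

### 3.3 Optimality Theorem

Very distant data points act as a linear term in the cost. Faithfulness therefore extends to tilted problems, whose solutions are the geometric quantiles of Chaudhuri (1996) when $f=\|\cdot\|_2$. Write $N_*$ for the dual norm of $N$.

**Lemma 8.** Let $\varphi$ be an $(L,1)$-smoothing of $f=N^q/q$.

(a) If $\sum_i\xi_i=1$ and $N_*(g)<1$, then some minimizer of $C_\varphi-\langle g,\cdot\rangle$ lies within distance $1$ of a minimizer of $C_f-\langle g,\cdot\rangle$.

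(b) If $N_*(g)<1$ and $\mu(g):=\min(\varphi-\langle g,\cdot\rangle)$, then for all $y$,
$$\varphi(y)-\langle g,y\rangle\ge\mu(g)+(1-N_*(g))(N(y)-2).$$

(c) If $N_*(g_\pm)\le1$, there are $\zeta_\pm$ with $N(\zeta_\pm)\le3$ and $G_\pm\in\partial f(\zeta_\pm)$ such that
$$G_++G_-=g_++g_-,\qquad\|g_+-g_-\|_2^2\le L\langle g_+-g_-,\zeta_+-\zeta_-\rangle. \tag{6}$$

The proof is in Supplementary B.6. Choosing $g_\pm$ on opposite sides of a coordinate axis leads to the main result.

**Theorem 9 (Optimal Curvature).** Let $\Lambda(\Delta)$ be the infimum of all $L$ for which $\|\cdot\|_p^q/q$ has an $(L,\Delta)$-smoothing. For all $d\ge2$, $1\le q\le p\le2$ and $\Delta>0$,
$$\frac1{13}(d\kappa)^{2/p-1}\Delta^{q-2}\ \le\ \Lambda(\Delta)\ \le\ 5\,(d\kappa)^{2/p-1}\Delta^{q-2}.$$
In particular, no smoothing exists when $q=1$ and $1<p<2$.

See Supplementary B.7 for the proof.

### 3.4 Impossibility and Characterization for $q=1$

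The obstruction at $q=1$ persists with equal weights. With general weights, it persists without convexity or normalization.

**Theorem 10 (Impossibility).** Let $q=1$ and $1<p<2$.

(a) Fix $m\ge4$. For no finite $L$ and $\Delta$ is a loss satisfying conditions 1 and 2 $\Delta$-faithful on all sets of $m$ points with unit weights.

(b) Let $\varphi$ be any differentiable function that tends to $+\infty$ at infinity and whose gradient is locally $\alpha$-Hölder for some $\alpha\in(p-1,1]$. For all $D,\varepsilon>0$, there are four weighted points such that:

- the solution $x_*$ of (1) is unique;
- the weighted mean distance from $x_*$ to the data is at most $D+\varepsilon$;
- every minimizer of $C_\varphi$ is at distance at least $D-\varepsilon$ from $x_*$.

(c) For every $\Delta>0$, there is a convex $\Delta$-faithful loss satisfying condition 2 whose gradient is locally $(p-1)$-Hölder.

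The proof is in Supplementary B.8. Part (b) covers the hyperbolic approximation, the Moreau envelope and Gaussian convolution. However small their parameter is, the worst-case error is as large as the mean distance to the data. They may still converge on each fixed instance as the parameter tends to zero, but the convergence cannot be uniform.

The same obstruction appears for general norms.

**Theorem 11 (Characterization of Smoothable Norms).** Let $N$ be a norm on $\mathbb R^d$ that is strictly convex or differentiable away from $0$. Then $N$ has an $(L,\Delta)$-smoothing for some finite $L$ and $\Delta$ if and only if $\nabla N$ exists and is Lipschitz on the unit sphere.

See Supplementary B.9 for the proof. For these norms, a singularity at the origin can be removed faithfully, while unbounded curvature anywhere else cannot. The $\ell_1$ norm shows that the hypothesis on $N$ cannot be dropped. Among all $1\le p<\infty$, the $\ell_p$ norm has a faithful smoothing exactly when $p\notin(1,2)$.

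## 4 A Worked Example

We report no numerical experiments, but one instance shows the mechanism in closed form. Let $p>1$ and $b=(d-1)^{-1/p}(0,1,\dots,1)$. Put weight $1$ at $e_1$, and weight $\frac12$ at each of $-e_1\pm\beta b$.

**The case $q>1$.** By uniqueness and symmetry, $x_*=se_1$. The derivative of the cost along the axis changes sign in $(-1,1)$, and by (2) it vanishes when
$$\Big(\frac{1+s}{1-s}\Big)^p=\Big(1+\frac{\beta^p}{(1+s)^p}\Big)^{\kappa-1}. \tag{7}$$
For large $\kappa$, a split of size $\beta\approx\kappa^{-1/p}$ therefore moves the solution by a constant. This is the scale that the coordinate floor in Theorem 5 must resolve.

**The case $q=1$.** At $e_1$, the split pair contributes the gradient $(1+(\beta/2)^p)^{-1/r}e_1$, whose dual norm is below $1$. Hence $x_*=e_1$ for every $\beta>0$.

Now take $d=2$, $p<2$ and $\sigma,\tau<\frac12$. For $|s|\le\frac12$, the floored cost at $se_1$ is
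$$\|(1+s,n(\beta))\|_p+\|(1-s,n(0))\|_p.$$
For small $\beta$, it is minimized at
$$s=\frac{n(\beta)-n(0)}{n(\beta)+n(0)}.$$
Since $n(0)>0$, this tends to $0$ with $\beta$. The smoothed solution approaches the midpoint while the true solution stays at the endpoint.

## 5 Conclusions and Future Works

For $q>1$, two floors remove the continuum singular set with a uniform bound on the displacement of the solution, and their curvature is optimal up to an absolute constant. For fixed $1<p<2$, this curvature diverges like $(q-1)^{1-2/p}$ as $q\to1$. At $q=1$, a uniform guarantee on the location requires keeping the singularity or adapting the smoothing to the data.

Two questions remain. One is to characterize the smoothable norms that have both corners and flat faces. The other is to find the corresponding trade-off for several facilities.

## References

- Ball, K.; Carlen, E. A.; and Lieb, E. H. 1994. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115.
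- Beck, A.; and Sabach, S. 2015. Weiszfeld's method: old and new results. *J. Optim. Theory Appl.* 164.
- Beck, A.; and Teboulle, M. 2012. Smoothing and first order methods: a unified framework. *SIAM J. Optim.* 22.
- Brimberg, J.; and Love, R. F. 1993. Global convergence of a generalized iterative procedure for the minisum location problem with $l_p$ distances. *Oper. Res.* 41.
- Chaudhuri, P. 1996. On a geometric notion of quantiles for multivariate data. *J. Amer. Statist. Assoc.* 91.
- Diening, L.; Fornasier, M.; Tomasi, R.; and Wank, M. 2020. A relaxed Kačanov iteration for the $p$-Poisson problem. *Numer. Math.* 145.
- Durocher, S.; and Kirkpatrick, D. 2009. The projection median of a set of points. *Comput. Geom.* 42.
- Eyster, J. W.; White, J. A.; and Wierwille, W. W. 1973. On solving multifacility location problems using a hyperboloid approximation procedure. *AIIE Trans.* 5.
- Huber, P. J. 1964. Robust estimation of a location parameter. *Ann. Math. Statist.* 35.
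- Lai, Z.-R.; Wu, X.; Fang, L.; and Chen, Z. 2024a. A de-singularity subgradient approach for the extended Weber location problem. *IJCAI*.
- Lai, Z.-R.; Wu, X.; Fang, L.; Chen, Z.; and Li, C. 2024b. De-singularity subgradient for the $q$-th-powered $\ell_p$-norm Weber location problem. arXiv:2412.15546.
- Morris, J. G. 1981. Convergence of the Weiszfeld algorithm for Weber problems using a generalized "distance" function. *Oper. Res.* 29.
- Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.
- Nesterov, Y. 2005. Smooth minimization of non-smooth functions. *Math. Program.* 103.
- Pillutla, K.; Kakade, S. M.; and Harchaoui, Z. 2022. Robust aggregation for federated learning. *IEEE Trans. Signal Process.* 70.
- Samakhoana, T.; and Grimmer, B. 2025. The optimal smoothings of sublinear functions and convex cones. arXiv:2508.06681.

# Supplementary Material

## A Solving Algorithm

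**Algorithm 1: Weiszfeld Algorithm with Two Floors**

**Input:** weighted data, exponents with $\kappa<\infty$, a tolerance $\Delta$, and any starting point $y_{(0)}$.

1. Set $\tau=\Delta/5$ and $\sigma=\tau(d\kappa)^{-1/p}$.
2. For $k=0,1,\dots$, compute $R(y_{(k)}-x_i)$ for all $i$, then the weights (3), then the update (5).

An iteration takes $O(md)$ operations and needs no line search.

## B Proofs

For $p>1$, write $J(z)_t:=\operatorname{sign}(z_t)|z_t|^{p-1}$, so that $\nabla f(z)=\|z\|_p^{q-p}J(z)$ for $z\neq0$.

We use one standard result (Nesterov 2004, Theorem 2.1.5). For a convex differentiable $\varphi$, the following are equivalent:

- $\nabla\varphi$ is $L$-Lipschitz;
- $\varphi(z+w)\le\varphi(z)+\langle\nabla\varphi(z),w\rangle+\frac L2\|w\|_2^2$ for all $z,w$;
- for all $z,z'$,
$$\|\nabla\varphi(z)-\nabla\varphi(z')\|_2^2\le L\langle\nabla\varphi(z)-\nabla\varphi(z'),z-z'\rangle. \tag{8}$$

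### B.1 Proof of Lemma 2

On $[-\sigma,\sigma]$, the function $n$ has the form $(\sqrt{ax^2+b})^{2/p}$ with $a,b\ge0$, so it is convex there. Its value and derivative match those of $|x|$ at $\pm\sigma$. Thus $n$ is convex and nonnegative, and $R$ is convex. The loss is a function of $R$ with derivative $R^{p-1}\max\{\tau,R\}^{q-p}$, which is nonnegative and nondecreasing. Hence $\varphi$ is convex.

Next, $\varphi(z)=A(\sum_tB(z_t^2))$, where $B(s)=n(\sqrt s)^p$ and
$$A'(S)=\tfrac1p\max\{\tau^p,S\}^{q/p-1},\qquad B'(s)=\tfrac p2\max\{\sigma^2,s\}^{p/2-1}.$$
This gives (3). Both $A$ and $B$ are concave and increasing, so
$$\varphi(z+w)\le\varphi(z)+\tfrac12\sum_t\omega_t(z)\big((z_t+w_t)^2-z_t^2\big),$$
which is (4). Since $\omega_t\le\tau^{q-p}\sigma^{p-2}$, condition 1 follows.

On $[0,\sigma^2]$, $B$ is the tangent to the concave function $s^{p/2}$ at $\sigma^2$. Hence $|x|\le n(x)\le\max\{|x|,\sigma\}$. It follows that $\|z\|_p^p\le R(z)^p\le\|z\|_p^p+d\sigma^p$, which gives condition 2. ∎

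### B.2 Proof of Lemma 3

The assumptions imply that $h\ne0$ and that $h_t=0$ whenever $w_t=0$. Delete the coordinates with $z_t=w_t=0$. Then $\zeta=z+\lambda w$ has no zero coordinate, except for finitely many $\lambda$. The function $\lambda\mapsto\langle\nabla f(\zeta),h\rangle$ is continuous, so it suffices to show that its derivative is positive at every other $\lambda$.

Put $u=\zeta/\|\zeta\|_p$. Give coordinate $t$ the probability $|u_t|^p$, and define the random variables $X=w_t/u_t$ and $Y=h_t/u_t$. Differentiating (2) gives
$$\begin{aligned}\|\zeta\|_p^{2-q}\frac{d}{d\lambda}\langle\nabla f(\zeta),h\rangle&=(p-1)\mathbb E[XY]-(p-q)\,\mathbb EX\,\mathbb EY\\&=(q-1)\mathbb E[XY]+(p-q)\operatorname{Cov}(X,Y).\end{aligned}\tag{9}$$

We have $\mathbb E|Y|^p=\|h\|_p^p$ and $\mathbb E|X-Y|^p=\|w-h\|_p^p$. Since $XY\ge Y^2$ and $p\le2$,
$$\mathbb E[XY]\ge\mathbb EY^2\ge\|h\|_p^2.$$
The last inequality is the usual estimate behind the 2-uniform convexity of $\ell_p$ (cf. Ball, Carlen, and Lieb 1994).

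Let $c=\mathbb EY$, so that $|c|\le\|h\|_p$. We claim that, pointwise,
$$(X-c)(Y-c)\ge-|c|^{2-p}|X-Y|^p. \tag{10}$$
If the left side is negative, then $c$ lies between $Y$ and $X$. Since $XY\ge Y^2$, the value $Y$ lies between $0$ and $X$, and therefore between $0$ and $c$. Thus $|X-c|\le|X-Y|$, and
$$|Y-c|\le\min\{|c|,|X-Y|\}\le|c|^{2-p}|X-Y|^{p-1}.$$
This proves (10).

The expectation of the left side of (10) is $\operatorname{Cov}(X,Y)$. Because $p-q=(q-1)(\kappa-1)$, the expression in (9) is at least
$$(q-1)\|h\|_p^{2-p}\big(\|h\|_p^p-(\kappa-1)\|w-h\|_p^p\big)>0.\qquad∎$$

### B.3 Proof of Lemma 4

Let $y$ minimize $C_\varphi$ and let $x_*$ minimize $C_N$. Write $c_i=c(y-x_i)$, $G_i=G(y-x_i)$, $s_i=N(y-x_i)$ and $s_i^*=N(x_*-x_i)$. Then $\sum_i\xi_ic_iG_i=0$. If all $c_i$ equal $1$, then $y$ minimizes $C_N$ and we are done.

In general,
$$\sum_i\xi_ic_is_i^*\ge\sum_i\xi_ic_i\langle G_i,x_*-x_i\rangle=\sum_i\xi_ic_i\langle G_i,y-x_i\rangle=\sum_i\xi_ic_is_i.$$
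Together with $\sum_i\xi_is_i^*\le\sum_i\xi_is_i$, this gives
$$\sum_i\xi_i(1-c_i)(s_i^*-s_i)\le0.$$
So some index with $c_i<1$ satisfies $s_i^*\le s_i<\tau$, and therefore $N(y-x_*)<2\tau$. ∎

### B.4 Proofs of Theorem 5 and Corollary 6

Lemma 2 gives conditions 1 and 2 with the stated $L$. It remains to prove faithfulness.

**Case (a): $q=1$.** If $p=2$, Lemma 4 applies directly. If $p=1$, both costs separate over the coordinates. Lemma 4 in dimension one bounds the displacement of each coordinate by $2\sigma$, so the total is at most $2d\sigma=2\tau$.

**Case (b): $q>1$.** Let $y$ minimize $C_\varphi$, and put
$$v=x_*-y,\qquad h_t=\operatorname{sign}(v_t)\max\{|v_t|-\sigma,0\},\qquad\rho=d^{1/p}\sigma=\tau\kappa^{-1/p}.$$
Then $\|v-h\|_p\le\rho\le\tau$, so it suffices to prove $\|h\|_p\le4\tau$. Suppose that $\|h\|_p>4\tau$. We will show that
$$\langle\nabla f(z+v),h\rangle>\langle\nabla\varphi(z),h\rangle\quad\text{for all }z. \tag{11}$$
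Summing (11) over $z=y-x_i$ with weights $\xi_i$ then gives the contradiction $0>0$.

Fix $z$, write $R=R(z)$, and define $\tilde z$ by
$$J(\tilde z)_t=\max\{\sigma,|z_t|\}^{p-2}z_t.$$
If $|z_t|\ge\sigma$, then $\tilde z_t=z_t$. Otherwise $\tilde z_t$ lies between $0$ and $z_t$. In both cases,
$$|\tilde z_t-z_t|\le\sigma,\qquad0\le n(z_t)^p-|\tilde z_t|^p\le\sigma^p.$$
Hence $R=\|(\tilde z,a)\|_p$ for some $a\in[0,\rho]$.

We apply Lemma 3 in $\mathbb R^{d+1}$, with base point $(\tilde z,a)$, increment $w=(v+z-\tilde z,-a)$ and test direction $(h,0)$. For $t\le d$, the bound $|w_t-v_t|\le\sigma$ gives $w_th_t\ge h_t^2$ and $|w_t-h_t|\le2\sigma$. Therefore
$$(\kappa-1)\|w-(h,0)\|_p^p\le\kappa(2^p+1)\rho^p\le(3\tau)^p<\|h\|_p^p.$$
The lemma yields
$$\langle\nabla f(z+v),h\rangle>K:=R^{q-p}\langle J(\tilde z),h\rangle,$$
where $K=0$ if $R=0$. If $R\ge\tau$, then $K=\langle\nabla\varphi(z),h\rangle$, and (11) holds.

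If $R<\tau$, then $\langle\nabla\varphi(z),h\rangle=cK$ for some $c\in[0,1]$. Since $cK\le\max\{K,0\}$, it is enough to check that the left side of (11) is positive. The vector $e=z+v-h$ satisfies $\|e\|_p<2\tau$, so $\|z+v\|_p>2\tau>\|e\|_p$. Hölder's inequality gives
$$\langle J(z+v),h\rangle\ge\|z+v\|_p^{p-1}\big(\|z+v\|_p-\|e\|_p\big)>0.$$
This proves (11) and the theorem.

For the corollary, note that (5) minimizes the quadratic majorant of $C_\varphi$ given by (4). Hence
$$C_\varphi(y_{(k+1)})\le C_\varphi(y_{(k)})-\frac{\|\nabla C_\varphi(y_{(k)})\|_2^2}{2L\sum_i\xi_i}.$$
Since $C_\varphi$ is coercive, the iterates are bounded and their gradients tend to zero. Every cluster point therefore minimizes $C_\varphi$, and the theorem applies. ∎

### B.5 Proof of Theorem 7

Let $y$ solve (1) for the perturbed points $x_i'$. Define $v$, $h$ and $\rho=d^{1/p}\sigma$ as in B.4. The increments
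$$w_i=(x_*-x_i)-(y-x_i')$$
satisfy $\|w_i-v\|_\infty\le\sigma$. Hence $w_{i,t}h_t\ge h_t^2$ and $\|w_i-h\|_p\le2\rho$.

If $\|h\|_p>2\rho(\kappa-1)^{1/p}$, then Lemma 3, summed over $i$, gives $0>0$. Therefore
$$\|v\|_p\le\rho+2\rho(\kappa-1)^{1/p}\le3(d\kappa)^{1/p}\sigma.$$

For the lower bound with $\kappa<2$, translate all the points by $(\sigma,\dots,\sigma)$.

For $\kappa\ge2$, use the instance of Section 4 and change $\beta$ from $0$ to $(\kappa-1)^{-1/p}$. Each coordinate changes by at most
$$\sigma=((d-1)(\kappa-1))^{-1/p}\le4(d\kappa)^{-1/p}.$$
The solution moves from $0$ to $se_1$. By (7) and Bernoulli's inequality,
$$\frac{1+s}{1-s}\ge(1+2^{-p})^{1/p}\ge\frac{\sqrt5}2.$$
Thus $s\ge\frac1{18}\ge\frac1{72}(d\kappa)^{1/p}\sigma$. Scaling the instance gives any other value of $\sigma$. ∎

### B.6 Proof of Lemma 8

**(a)** The nonzero points at which $f$ is differentiable are dense. Given $v\ne0$, any such point $a$ close enough to $v$ satisfies
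$$\langle\nabla f(a),v\rangle\ge f(a)-f(a-v)>0.$$
The convex cone generated by these gradients thus lies in no half-space, so it equals $\mathbb R^d$. Write $-g$ as a finite sum $\sum_jc_j\nabla f(a_j)$ with $c_j>0$.

Add the data points $-Ma_j$ with weights $c_jM^{1-q}$, and let $M\to\infty$. By condition 2, the convex functions $\varphi_M(z)=M^{-q}\varphi(Mz)$ converge pointwise to $f$. For $M\ge1/\varepsilon$, convexity places
$$M^{1-q}[\varphi(y+Ma_j)-\varphi(Ma_j)]=M[\varphi_M(a_j+y/M)-\varphi_M(a_j)]$$
between
$$\frac{\varphi_M(a_j)-\varphi_M(a_j-\varepsilon y)}\varepsilon\quad\text{and}\quad\frac{\varphi_M(a_j+\varepsilon y)-\varphi_M(a_j)}\varepsilon.$$
Letting $M\to\infty$ and then $\varepsilon\to0$ shows that it converges to $\langle\nabla f(a_j),y\rangle$. The same holds with $f$ in place of $\varphi$.

Up to additive constants, the two enlarged costs therefore converge to $C_\varphi-\langle g,\cdot\rangle$ and $C_f-\langle g,\cdot\rangle$. The convergence is locally uniform by convexity, and both limits are coercive because $N_*(g)<1$. Hence the minimizers of the enlarged costs stay bounded and cluster at minimizers of the limits. Faithfulness for each $M$ gives (a).

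**(b)** Whenever $N_*(g')<1$, all minimizers of $f-\langle g',\cdot\rangle$ lie in the unit ball. By (a), applied to the single data point $0$, the function $\varphi-\langle g',\cdot\rangle$ has a minimizer of norm at most $2$. Evaluating there gives
$$\mu(g')\ge\mu(g)-2N_*(g'-g).$$
Take $g'=g+\varepsilon j$, where $j\in\partial N(y)$ and $0<\varepsilon<1-N_*(g)$. Then
$$\varphi(y)-\langle g,y\rangle-\varepsilon N(y)\ge\mu(g')\ge\mu(g)-2\varepsilon.$$
Let $\varepsilon$ increase to $1-N_*(g)$.

**(c)** By compactness and the closed graph of $\partial f$, we may assume that $N_*(g_\pm)<1$. Let $z_\pm$ minimize $\varphi-\langle g_\pm,\cdot\rangle$, so that $\nabla\varphi(z_\pm)=g_\pm$.

Apply (a) to the points $-z_\pm$ with weights $\frac12$ and tilt $\frac12(g_++g_-)$. The smoothed tilted cost is
$$\tfrac12\sum_\pm\big[\varphi(y+z_\pm)-\langle g_\pm,y\rangle\big].$$
Both terms are minimized at $0$, so every minimizer $y$ of the sum minimizes both terms. By (b), it satisfies $N(y+z_\pm)\le2$.

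Part (a) now gives a minimizer $y'$ of the true tilted cost for which $\zeta_\pm:=y'+z_\pm$ have norm at most $3$. Its optimality condition is the first relation in (6). The second follows from (8), because $\zeta_+-\zeta_-=z_+-z_-$. ∎

### B.7 Proof of Theorem 9

The upper bound is Theorem 5 with $\tau=\Delta/5$, since $5^{2-q}\le5$.

If $\varphi$ is an $(L,\Delta)$-smoothing, then $\Delta^{-q}\varphi(\Delta\,\cdot)$ is an $(L\Delta^{2-q},1)$-smoothing. For the lower bound we may therefore take $\Delta=1$.

**Case (a): $q=1$ and $p\in\{1,2\}$.** Apply Lemma 8(c) to $g_\pm=\pm d^{-1/r}(1,\dots,1)$. It gives $4d^{2/p-1}\le12L$, which suffices.

**Case (b): all other exponents.** Here $p>1$. Put $\delta=1/\kappa$ if $q>1$, and let $\delta\in(0,1)$ be arbitrary if $q=1$. In both situations,
$$(q-1)r\le p\delta. \tag{12}$$
Apply Lemma 8(c) to the $\ell_r$ unit vectors
$$g_\pm=\big((1-\delta)^{1/r},\pm\gamma,\dots,\pm\gamma\big),\qquad\gamma=\Big(\frac\delta{d-1}\Big)^{1/r}.$$
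Let $\beta_\pm$ be the $\ell_p$ norm of the last $d-1$ coordinates of $\zeta_\pm$, and let $\beta=\frac12(\beta_++\beta_-)$. We bound $\beta$ from both sides.

The second relation in (6) and Hölder's inequality give $4(d-1)\gamma^2\le4L\delta^{1/r}\beta$. Equivalently,
$$L\beta\ge(d-1)^{2/p-1}\delta^{1/r}. \tag{13}$$

Since $\|\zeta_\pm\|_p\le3$, formula (2) gives
$$\langle G_\pm,e_1\rangle\le3^{q-1}\big(1-(\beta_\pm/3)^p\big)^{1/r}.$$
This also holds if $\zeta_\pm=0$, because then $\beta_\pm=0$ and $\|G_\pm\|_r\le1$. The right side is concave in $\beta_\pm$. Averaging and using the first relation in (6) yields
$$1-\delta\le3^{(q-1)r}\big(1-(\beta/3)^p\big).$$
By (12),
$$(\beta/3)^p\le1-3^{-p\delta}(1-\delta)\le\delta(1+p\ln3)\le\delta(1+\ln3)^p.$$
Thus $\beta\le6.3\,\delta^{1/p}$. Substituting into (13) gives
$$L\ge\frac1{6.3}\Big(\frac{d-1}\delta\Big)^{2/p-1}\ge\frac1{13}\Big(\frac d\delta\Big)^{2/p-1}.$$
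For $q>1$, this is the claimed bound. For $q=1$ and $1<p<2$, letting $\delta\to0$ rules out every finite $L$. ∎

### B.8 Proof of Theorem 10

**(a)** The argument in B.7 uses Lemma 8(a) only for one point, or for two equally weighted points. After rescaling the cost, these points have unit weights and the tilt has $\ell_r$ norm below $2$.

Every $g$ with $\|g\|_r\le2$ is a sum of exactly $k$ unit vectors of $\ell_r$, for any $k\ge2$. For $k=2$, the function $e\mapsto\|g-e\|_r$ on the connected unit sphere takes a value at most $1$ and a value at least $1$, so it takes the value $1$. For $k>2$, subtract a unit vector in the direction of $g$ (any unit vector if $g=0$) and use induction.

Every unit vector of $\ell_r$ is a gradient of $f$. In B.6(a) we can therefore use exactly $m-1$ or $m-2$ distant points, all with weight $c_jM^{1-q}=1$. Hence the contradiction in B.7 needs only instances with $m$ unit weights.

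**(b)** Replacing $\varphi$ by $\varphi(D\,\cdot)$ reduces the claim to $D=1$. Put
$$\Phi(y)=\varphi(y-e_1)+\varphi(y+e_1),\qquad Y=\arg\min\Phi,\qquad Z=\arg\min\varphi.$$
Both sets are nonempty and compact. Let $y^\circ$ be the lexicographic maximum of $Y$, let $z^\circ$ be the lexicographic minimum of $Z$, and put $x^\circ=y^\circ-z^\circ$. Then
$$Y\cap(x^\circ+Z)=\{y^\circ\}. \tag{14}$$

Choose $a\in\{e_1,-e_1\}$ with $\|y^\circ-a\|_p\ge1$, and choose $\nu$ with $p<\nu<1+\alpha$. For small $\beta>0$, take the data

- $a$, with weight $1$;
- $-a\pm\beta e_2$, with weight $\frac12$ each;
- $x^\circ$, with weight $\beta^\nu$.

At $a$, the last three terms of the true cost have a subgradient whose dual norm is at most
$$\big(1+(\beta/2)^p\big)^{-1/r}+\beta^\nu.$$
Since $\nu>p$, this is below $1$ for small $\beta$. Hence $a$ is the unique solution of (1). Its weighted mean distance to the data tends to $1$.

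In the smoothed cost, the first-order effects of the split cancel. Uniformly on bounded sets,
$$C_\varphi(y)=\Phi(y)+\beta^\nu\varphi(y-x^\circ)+O(\beta^{1+\alpha}).$$
Its minimizers $y_\beta$ stay bounded because $\varphi$ is coercive. Comparing $y_\beta$ with $y^\circ$ gives
$$[\Phi(y_\beta)-\min\Phi]+\beta^\nu[\varphi(y_\beta-x^\circ)-\min\varphi]\le O(\beta^{1+\alpha}).$$
Both brackets are nonnegative and $\nu<1+\alpha$, so both tend to zero. By (14), every choice of minimizers satisfies $y_\beta\to y^\circ$. Since $\|y^\circ-a\|_p\ge1$, the claim follows.

**(c)** Take the floored loss with $\sigma=0$, so that $R(z)=\|z\|_p$, and with $\tau=\Delta/2$. It is convex and equals $f$ outside a ball. Its gradient $\max\{\tau,\|z\|_p\}^{1-p}J(z)$ is locally $(p-1)$-Hölder, and Lemma 4 applies. ∎

### B.9 Proof of Theorem 11

Suppose first that $\nabla N$ is Lipschitz on the unit sphere. Let $\varphi=N$ where $N\ge\tau$, and $\varphi=N^2/(2\tau)+\tau/2$ elsewhere. This loss is convex, and
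$$\nabla\varphi(z)=\min\{1,N(z)/\tau\}\,\nabla N(z/N(z))\qquad(z\ne0).$$
The map $z\mapsto z/N(z)$ has local Lipschitz constant $O(1/N(z))$. Hence $\nabla\varphi$ has local Lipschitz constant $O(1/\tau)$ away from $0$. It is continuous at $0$, so it is globally Lipschitz. Lemma 4 gives faithfulness.

Conversely, suppose that a smoothing exists, and rescale it to an $(L,1)$-smoothing $\varphi$.

**Step 1: if $N$ is strictly convex, then it is differentiable away from $0$.** Let $N(u)=1$ and $g_\pm\in\partial N(u)$, and apply Lemma 8(c). Since $\langle G_++G_-,u\rangle=2$, we have $\langle G_\pm,u\rangle=1$. We also have $\langle G_\pm,\zeta_\pm\rangle=N(\zeta_\pm)$, so strict convexity forces $\zeta_\pm$ to be nonnegative multiples of $u$. As $\langle g_+-g_-,u\rangle=0$, relation (6) gives $g_+=g_-$.

Under either hypothesis, $N$ is therefore differentiable away from $0$.

**Step 2: a bound for a split data point.** Fix $g$ and $e$ with $N_*(g)=1$ and $\|e\|_2=1$. For $0<\eta\le1$, define
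$$V(\eta):=\min_y\Big[\tfrac12N(y+e)+\tfrac12N(y-e)-(1-\eta)\langle g,y\rangle\Big].$$
We claim that
$$V(\eta)\le6\sqrt{2L\eta}. \tag{15}$$

Put $s=\sqrt{2\eta/L}$. Convexity and smoothness give
$$\varphi(y)\le\tfrac12\varphi(y+se)+\tfrac12\varphi(y-se)\le\varphi(y)+\eta.$$
Consider the data $\pm se$ with weights $\frac12$ and tilt $(1-\eta)g$. By Lemma 8(b), each minimizer $y$ of the smoothed tilted cost satisfies $\eta(N(y)-2)\le\eta$, so $N(y)\le3$. By Lemma 8(a), the true tilted cost has a minimizer of norm at most $4$. By homogeneity, the minimum defining $V(\eta)$ is attained at a point of norm at most $4/s=\sqrt{8L/\eta}$.

Inserting such a minimizer for $\eta/4$ into the problem for $\eta$ gives
$$V(\eta)\le V(\eta/4)+3\sqrt{2L\eta}. \tag{16}$$
Choose $u$ with $N(u)=\langle g,u\rangle=1$. Testing $y=Mu$ shows that
$$\limsup_{\eta\to0}V(\eta)\le M\Big[\tfrac12N(u+e/M)+\tfrac12N(u-e/M)-N(u)\Big].$$
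The right side tends to $0$ as $M\to\infty$, because $N$ is differentiable at $u$. Iterating (16) and summing the geometric series proves (15).

**Step 3: the gradient is Lipschitz.** Let $N_*(g_\pm)<1$, and write $\frac12(g_++g_-)=(1-\eta)g$ with $N_*(g)=1$. The inequalities $N(y\pm e)\ge\langle g_\pm,y\pm e\rangle$ give
$$V(\eta)\ge\tfrac12\langle g_+-g_-,e\rangle.$$
Since $e$ is an arbitrary Euclidean unit vector, (15) implies
$$\|g_+-g_-\|_2^2\le288L\Big(1-N_*\big(\tfrac12(g_++g_-)\big)\Big). \tag{17}$$
By continuity, (17) holds on the closed dual ball.

Finally, let $N(u_\pm)=1$ and $g_\pm=\nabla N(u_\pm)$. Since $\langle g_+,u_+\rangle=1$ and $\langle g_+-g_-,u_-\rangle\le0$,
$$1-N_*\big(\tfrac12(g_++g_-)\big)\le\tfrac12\langle g_+-g_-,u_+\rangle\le\tfrac12\langle g_+-g_-,u_+-u_-\rangle.$$
Combining this with (17) and the Cauchy–Schwarz inequality yields
$$\|\nabla N(u_+)-\nabla N(u_-)\|_2\le144L\,\|u_+-u_-\|_2.\qquad∎$$
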